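# The Complexity of SHAP Scores for Tree Ensembles with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP scores can be computed in polynomial time for additive tree ensembles, but become #P-hard once a vote selects the class. This paper shows that the #P-hardness requires near ties, and quantifies the cost of exact computation without them. If the winning class leads everywhere by a fraction $\gamma$ of the votes, then the exact SHAP scores of an ensemble of size $N$ can be computed in deterministic time $N^{O(\log^2N/\gamma)}$, for trees of any depth over any discrete features. For boosted trees whose lead is a fixed fraction of the range of the scores, time $N^{O(\log^2N)}$ suffices. Under the exponential time hypothesis, the first exponent has the optimal power of $1/\gamma$, and the second is optimal up to a factor $(\log\log N)^3$.

## 1 Introduction

Tree ensembles (TEs) are among the models most often explained with SHAP scores [Lundberg and Lee, 2017]. When an ensemble outputs the sum of its trees, linearity reduces the computation to single trees [Van den Broeck *et al.*, 2022]. A classifier, however, outputs the winner of a vote. Recent work [Huang and Marques-Silva, 2024] pointed out that this step breaks the argument, and proved #P-hardness for random forests (RFs) with majority voting, and hence for weighted voting and for boosted trees (BTs).

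In that proof, a satisfying assignment of a formula wins by exactly one vote. In contrast, the classical analyses of voting classifiers attribute their accuracy to winning by a *margin* [Schapire *et al.*, 1998; Breiman, 2001]. This raises the question of whether the difficulty lies in voting itself or only in close votes. A margin makes the vote easy to approximate by a polynomial in the trees, but an approximation does not give exact scores.

This paper shows that an ensemble with a margin on all of feature space can be rewritten *exactly* as an additive ensemble. The rewriting takes time $N^{O(\log^2N/\gamma)}$ when the winner leads by a fraction $\gamma$ of the votes. Thus, for $\gamma\ge1/\mathrm{polylog}\,N$, computing SHAP scores is not #P-hard unless all of #P can be solved in quasi-polynomial time.

Furthermore, the paper proves that the quasi-polynomial cost is inherent. For BTs whose lead is a fixed fraction of the range of the scores, the best running time is $N^{(\log N)^{2+o(1)}}$, assuming the exponential time hypothesis. The same expression gives, unconditionally, the worst-case size of an equivalent additive ensemble.

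The dependence on $\gamma$ comes from a result of independent interest. If a randomized decision tree of depth $d$ computes a total boolean function with success probability $(1+\gamma)/2$, then the function has degree at most $d(d+1)/(2\gamma)$. The known relation between degree and approximate degree gives $O(d^2/\gamma^2)$.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 defines margins and states the main theorem. Section 5 proves the lower bounds, and Section 6 proves the upper bounds. Section 7 concludes.

## 2 Preliminaries

**Classification problems.** There are $m$ features $\mathcal F=\{1,\dots,m\}$ with finite domains $\mathbb D_i$, and feature space is $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$. A classifier computes a function $\kappa:\mathbb F\to\mathcal K$, where $\mathcal K$ is a set of $K\ge2$ rational numbers. Logarithms are in base 2, and $[\cdot]$ is the indicator of a condition.

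**Decision trees & boxes.** Each non-terminal node of a decision tree tests a feature $i$. Its outgoing edges carry literals $x_i\in S$, whose sets $S$ partition $\mathbb D_i$. Trees need not be read-once. A *box* is a product $B_1\times\dots\times B_m$ with $B_i\subseteq\mathbb D_i$, and is identified with its indicator function. The points that reach a leaf $\ell$ form a box $R_{\ell,1}\times\dots\times R_{\ell,m}$. Conversely, a box is computed by a tree with at most $m+1$ leaves. Additive ensembles and linear combinations of boxes are therefore interchangeable.

**SHAP scores.** Fix $\mathbf v\in\mathbb F$ and a product distribution on $\mathbb F$. For $\mathcal S\subseteq\mathcal F$, let $\phi(\mathcal S)$ be the expected value of $\kappa$ when the features in $\mathcal S$ take their values in $\mathbf v$ and the others are random. The SHAP score of feature $i$ is

$$\mathsf{Sc}(i):=\sum_{\mathcal S\subseteq\mathcal F\setminus\{i\}}\frac{|\mathcal S|!\,(m-|\mathcal S|-1)!}{m!}\big(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\big).$$

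The scores are linear in $\kappa$, and satisfy

$$\sum\nolimits_i\mathsf{Sc}(i)=\kappa(\mathbf v)-\mathbf E[\kappa].\tag{1}$$

SHAP_Scores is the problem of computing all $m$ scores exactly. The *size* $N$ is the length of its input, with domains listed explicitly. In particular, $N$ bounds both the total number of leaves and $\sum_i|\mathbb D_i|$. The upper bounds below hold for every rational product distribution. The lower bounds use binary features and the uniform distribution.

**Complexity assumptions.** The exponential time hypothesis (ETH) states that 3SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm. By sparsification [Impagliazzo *et al.*, 2001] and the usual copying of variables, one may assume that each variable occurs at most three times. The strong version (SETH) rules out time $2^{(1-\varepsilon)\nu}\mathrm{poly}(|\varphi|)$ for general CNF formulas $\varphi$, for every $\varepsilon>0$.

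## 3 Complexity of Computing SHAP Scores

**Tractable cases.** Polynomial-time algorithms are known for d-DNNFs [Arenas *et al.*, 2023] and for additive ensembles [Van den Broeck *et al.*, 2022]. Only the following known case is needed here.

**Proposition 1.** *SHAP_Scores can be solved in polynomial time for a given linear combination of boxes.*

*Proof.* By linearity, it suffices to consider one box. Let $p_j=\Pr[x_j\in B_j]$ and $\beta_j=[v_j\in B_j]$. The coefficient of $\mathcal S$ in the definition of $\mathsf{Sc}(i)$ equals $\int_0^1t^{|\mathcal S|}(1-t)^{m-|\mathcal S|-1}dt$. Hence

$$\mathsf{Sc}(i)=(\beta_i-p_i)\int_0^1\prod_{j\ne i}\big((1-t)p_j+t\beta_j\big)\,dt,$$

which is the integral of an explicit univariate polynomial. □

**Intractable cases.** The reduction in [Huang and Marques-Silva, 2024] maps a CNF formula with $t$ clauses to a majority vote of $2t-1$ trees. One tree evaluates each clause, and the other $t-1$ trees always vote 0. The forest computes the same function as the formula. Ensembles have also been studied with the number of trees as a parameter [Bassan *et al.*, 2025].

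**Related results on boolean functions.** A forest with a margin is a randomized decision tree for a total function. Such a function has a deterministic tree of polynomially related depth [Nisan, 1991], and one of quasi-polynomial size [Chattopadhyay *et al.*, 2023]. Applying these results requires first amplifying the margin, which takes $\Theta(1/\gamma^2)$ repetitions before any further polynomial loss.

The closest work is [Chattopadhyay *et al.*, 2025a; 2025b]. It shows that a boolean function approximated by a combination of $s$ conjunctions of positive literals equals a combination of $m^{O(\log^2s)}$ of them. It also gives a quasi-polynomial bound for conjunctions of arbitrary literals. So, for binary features and a constant margin, the *existence* of a quasi-polynomial additive representation is known.

Section 6 shares the strategy of that work, which is to pass to subcubes on which every conjunction is short. There, the restrictions are guided by the exact representation, which an algorithm does not have. Here they are computed from the input ensemble. The other new elements are the linear dependence on $1/\gamma$, the treatment of arbitrary discrete domains, and the lower bounds.

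## 4 Margins of Random Forests & Tree Ensembles

A TE consists of trees $\mathcal T_1,\dots,\mathcal T_k$ whose leaves assign a rational weight to each class. Let $w_j(c,\mathbf x)$ be the weight that $\mathcal T_j$ assigns to class $c$ at $\mathbf x$. Then

$$W(c,\mathbf x):=\sum\nolimits_jw_j(c,\mathbf x),\qquad\kappa(\mathbf x):=\operatorname*{argmax}_{c\in\mathcal K}W(c,\mathbf x).$$

In an RF with majority voting (RFmv), each leaf gives weight 1 to one class and 0 to the others. In a BT, each tree gives nonzero weights to only one predefined class. Weighted voting and the averaging of class probabilities are also special cases.

**Definition 1.** *The* lead *of a TE, and the* spread *of its $j$-th tree, are*

$$\Lambda:=\min_{\mathbf x,\;c\ne\kappa(\mathbf x)}\big(W(\kappa(\mathbf x),\mathbf x)-W(c,\mathbf x)\big),\qquad\omega_j:=\max_{\mathbf x,c,c'}\big(w_j(c,\mathbf x)-w_j(c',\mathbf x)\big).$$

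*Suppose that $\Lambda>0$. The* vote margin *is $\Lambda/\sum_j\omega_j$. The* score margin *is $\Lambda/M$, where $M:=\max_{\mathbf x,c,c'}(W(c,\mathbf x)-W(c',\mathbf x))$.*

The score margin is at least the vote margin. It can be much larger when the weights of different trees cancel.

**Example 1.** *In an RFmv every spread is 1, and so the vote margin is $\Lambda/k$. With two classes, it is at least $1/2$ if three quarters of the trees agree at every point, and it is at least $1/k$ whenever $k$ is odd.*

**Theorem 1.** *The following holds.*

1. *Given a TE and a lower bound $\gamma>0$ on its vote margin, one can write $\kappa$ as a linear combination of boxes, and solve SHAP_Scores, in deterministic time $N^{O(\log^2N/\gamma)}$.*
2. *For a fixed number of classes, and given a lower bound $\sigma>0$ on the score margin, the same can be done in time $N^{O(\log^2N/\sigma^2)}$.*
3. *Under ETH, SHAP_Scores for two-class BTs with score margin at least $1/6$ cannot be solved in time $N^{o(\log^2N/(\log\log N)^3)}$. Unconditionally, some of these BTs require $N^{\Omega(\log^2N/(\log\log N)^3)}$ boxes.*
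4. *Under ETH, SHAP_Scores for two-class RFmvs cannot be solved in time $N^{\mathrm{polylog}(N)/\gamma^{1-\varepsilon}}$, for any $\varepsilon>0$. Nor can it be solved in time $N^{O(\log^{0.1}N)}$ when $\gamma=1/2$.*

## 5 Lower Bounds

### 5.1 Boosted Trees

An *equality system* of width $b$ has variables $y_u$ with domains $Y_u\subseteq\{0,1\}^b$. Its constraints have the form $\pi(y_u)=\pi'(y_w)$, where $\pi$ and $\pi'$ are given maps into $\{0,1\}^b$. The next construction combines hashing with the Chebyshev approximation of AND [Nisan and Szegedy, 1994].

**Proposition 2.** *Consider an equality system of width $b$ with $n\ge2$ variables and constraints in total. In time $2^{O(b+\sqrt n\log n)}$ one can build a two-class BT over binary features, with score margin at least $1/6$, that predicts 1 exactly on the one-hot encodings of the solutions.*

*Proof.* There is a feature $x_{u,a}$ for each $u$ and each $a\in Y_u$, which stands for $y_u=a$. For $h\in\{0,1\}^b$ and $\beta\in\{0,1\}$, let

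$$O_h(u,\pi,\beta):=\bigvee\{x_{u,a}:\langle h,\pi(a)\rangle\equiv\beta\pmod 2\}.$$

For each $h$ we perform $n$ tests:

- the test of variable $u$ fails if $O_h(u,\mathrm{id},0)=O_h(u,\mathrm{id},1)$;
- the test of constraint $\pi(y_u)=\pi'(y_w)$ fails if $O_h(u,\pi,1)\ne O_h(w,\pi',1)$.

Let $Z_h(\mathbf x)$ be the number of failed tests. If $\mathbf x$ encodes a solution, then $Z_h=0$ for all $h$. Otherwise, $Z_h\ge1$ for at least half of all $h$. Indeed, if some variable has no active feature, then its test always fails. If it has two active features $a\ne a'$, then its test fails whenever $\langle h,a\oplus a'\rangle$ is odd. In the remaining case, $\mathbf x$ encodes an assignment that violates some constraint, whose test fails for half of all $h$.

Let $T_\delta$ be the Chebyshev polynomial of degree $\delta=\lceil\sqrt{2n}\rceil$, and put

$$Q(z):=T_\delta\Big(\frac{n+1-2z}{n-1}\Big)\Big/T_\delta\Big(\frac{n+1}{n-1}\Big).$$

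The denominator is at least $1+2\delta^2/(n-1)\ge4$. So $Q(0)=1$, and $|Q|\le1/4$ on $[1,n]$. Define

$$W(0,\mathbf x):=0,\qquad W(1,\mathbf x):=2^{-b}\sum\nolimits_hQ(Z_h(\mathbf x))-\tfrac{13}{16}.$$

Then $W(1,\mathbf x)=3/16$ on encodings of solutions, and $W(1,\mathbf x)\in[-17/16,-3/16]$ elsewhere. The score margin is at least $3/17>1/6$.

Each disjunction equals 1 minus a box, and boxes are closed under products. Hence $Z_h$ is a combination of at most $3n+1$ boxes, one of which is $\mathbb F$. It follows that $Q(Z_h)$ is a combination of at most $(3n+1)^\delta$ boxes. Each box becomes one tree over the at most $n2^b$ features, and the weights have $\mathrm{poly}(n,b)$ bits. □

**Proposition 3.** *There is an infinite family of two-class BTs with score margin at least $1/6$ for which every representation of $\kappa$ as a combination of boxes has $N^{\Omega(\log^2N/(\log\log N)^3)}$ terms.*

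*Proof.* Apply Proposition 2 to the constraints $y_u=y'_u$, for $u=1,\dots,b^2$, with all domains equal to $\{0,1\}^b$. Then $b\le\log N=O(b\log b)$, and so $b=\Omega(\log N/\log\log N)$. Arrange the values of $\kappa$ in a matrix, with rows indexed by the encodings of $(y_u)_u$ and columns by those of $(y'_u)_u$. This is the identity matrix of order $2^{b^3}$. A box contributes a matrix of rank at most 1, and so at least $2^{b^3}$ boxes are needed. □

To pass from representations to arbitrary algorithms, we pack a formula into a small equality system by routing. This technique is due to [Marx, 2010], and the use of Beneš networks follows [Curticapean *et al.*, 2025].

For $r$ a power of two, the Beneš network is a directed acyclic graph with $r$ sources, $r$ sinks, and $O(r\log r)$ nodes and arcs. Every matching of sources to sinks is realized by node-disjoint paths, which can be found in polynomial time [Leighton, 1992].

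**Proposition 4.** *Under ETH, SHAP_Scores for two-class BTs with score margin at least $1/6$ cannot be solved in time $N^{o(\log^2N/(\log\log N)^3)}$.*

*Proof.* Let $\varphi$ have $\nu$ variables, each occurring at most three times, and clauses with at most three literals. Let $r$ be a power of two with $r=\Theta(\nu^{2/3}/\log\nu)$.

1. Split the variables into $r$ groups of size at most $\lceil\nu/r\rceil$, one per source. Split the clauses into $r$ groups of size at most $3\lceil\nu/r\rceil$, one per sink.
2. The occurrences of variables in clauses form a bipartite multigraph on the groups, of degree at most $b:=9\lceil\nu/r\rceil$. Decompose it into $b$ matchings by Kőnig's theorem, and route each matching. Every occurrence now has a path, and every node lies on at most $b$ paths.
3. Create one system variable per node, whose value assigns a bit to each path through that node. At a source, allow only the values in which paths of the same variable of $\varphi$ carry the same bit. At a sink, allow only the values that satisfy its clauses.
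4. For each arc, require its endpoints to agree on the paths that use it.

The system has a solution iff $\varphi$ is satisfiable. Its parameters are $b=O(\nu^{1/3}\log\nu)$ and $n=O(\nu^{2/3})$. Proposition 2 therefore builds a BT, and so bounds its size $N$, within $2^{O(\nu^{1/3}\log\nu)}$ steps. By (1), the SHAP scores determine $\mathbf E[\kappa]$, which is positive iff $\varphi$ is satisfiable. The stated running time would be $2^{o(\nu)}$. □

Propositions 3 and 4 prove part 3 of Theorem 1.

### 5.2 Majority Voting

**Proposition 5.** *Under ETH, for no $\varepsilon>0$ can SHAP_Scores for two-class RFmvs with vote margin at least $\gamma$ be solved in time $N^{\mathrm{polylog}(N)/\gamma^{1-\varepsilon}}$.*

*Proof.* Apply the reduction recalled in Section 3 to a formula with $t\le3\nu$ clauses. Then $N=\mathrm{poly}(\nu)$, and the vote margin is at least $1/(6\nu)$. By (1), satisfiability would be decided in time $2^{\nu^{1-\varepsilon}\mathrm{polylog}\,\nu}$. □

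For a constant margin, we hide a model count in the highest-order interaction of the trees.

**Proposition 6.** *Let $\varphi$ be a CNF formula with $\nu$ variables, and let $k\ge2$. One can build trees $\mathcal T_1,\dots,\mathcal T_k$ with outputs $\pm1$, over $\mathrm{poly}(|\varphi|,k)$ binary features and with $2^{\lceil\nu/k\rceil}\mathrm{poly}(|\varphi|)$ leaves each, such that:*

1. *$\mathbf E[\prod_{j\in J}\mathcal T_j]=0$ for every nonempty proper subset $J$ of $\{1,\dots,k\}$; and*
2. *the number of models of $\varphi$ can be computed in polynomial time from $\mathbf E[\prod_{j=1}^k\mathcal T_j]$.*

*Proof.* The features are the variables of $\varphi$, a block of $\nu+1$ bits for each of its $t$ clauses, and signs $r_1,\dots,r_k,s_1,\dots,s_k$. Put $r_{k+1}=r_1$. Split the variables of $\varphi$ into $k$ groups of size at most $\lceil\nu/k\rceil$.

Tree $\mathcal T_j$ first reads group $j$. It then checks, along a single path, that every clause satisfied by this partial assignment has an all-ones block. It outputs $r_jr_{j+1}$ if the check succeeds, and $r_jr_{j+1}s_j$ otherwise.

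In the product over a nonempty proper subset, some $r_j$ occurs exactly once, which gives the first claim. The mean of the full product is the probability that all checks succeed. This equals $2^{-\nu}\sum_{\mathbf a}2^{-(\nu+1)\mathrm{sat}(\mathbf a)}$, where $\mathrm{sat}(\mathbf a)$ counts the clauses satisfied by the assignment $\mathbf a$. Multiplying by $2^{\nu+(\nu+1)t}$ and reducing modulo $2^{\nu+1}$ gives the number of models. □

**Proposition 7.** *Under ETH, SHAP_Scores for two-class RFmvs with vote margin at least $1/2$ cannot be solved in time $N^{O(\log^{0.1}N)}$.*

*Proof.* Let $\varphi$ be a 3CNF formula, and choose $k=3^h$ with $\nu\le k<3\nu$. The trees of Proposition 6 then have polynomial size. Let $g$ be the complete ternary formula of height $h$ whose gates compute the majority $(z_1+z_2+z_3-z_1z_2z_3)/2$ of three signs. Its multilinear expansion has constant term 0. The coefficient $c_h$ of the product of all inputs is nonzero, since $c_0=1$ and $c_h=-c_{h-1}^3/2$. Hence $\mathbf E[g(\mathcal T_1,\dots,\mathcal T_k)]$ determines the number of models of $\varphi$.

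It remains to compute $g(\mathcal T_1,\dots,\mathcal T_k)$ by a vote with a margin. We use the standard randomized evaluation [Saks and Wigderson, 1986]. At each gate, evaluate two random children, and evaluate the third only if they disagree. On average, at most $8/3$ children of a visited gate are evaluated, and so at most $2(8/3)^h$ nodes are visited. Stop with an arbitrary answer after $R=\lceil8(8/3)^h\rceil$ visits. By Markov's inequality, the answer is correct with probability at least $3/4$ on every input.

Each of the $3^R$ strings of random choices defines a decision tree of depth at most $R$ on the inputs of $g$. Substitute $\mathcal T_j$ for each test of input $j$. The resulting trees form an RFmv with vote margin at least $1/2$. Since $\log_3(8/3)<0.893$, we have $\log N=O(R\log\nu)=O(\nu^{0.9})$. By (1), the stated running time would decide $\varphi$ in time $2^{O(\nu^{0.99})}$. □

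Propositions 5 and 7 prove part 4 of Theorem 1. Proposition 6 also determines the exponent of every fixed rule for combining binary votes. For the majority of an odd number $k\ge3$ of trees, this exponent is $k$.

**Proposition 8.** *Fix $g:\{-1,1\}^k\to\mathbb Q$ of multilinear degree $D\ge2$. Over binary features, SHAP_Scores for $g(\mathcal T_1,\dots,\mathcal T_k)$ can be solved in time $N^{D+o(1)}m^{O(1)}$. Under SETH, it cannot be solved in time $N^{D-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* Each monomial of $g$ expands into at most $N^D$ boxes, which are handled one at a time by Proposition 1. For the lower bound, place the trees of Proposition 6, built for $D$ groups, on the inputs of a monomial of degree $D$. Let each remaining tree output a fresh random sign. Every other nonconstant monomial then has mean 0. So the models of $\varphi$ would be counted in time $2^{(1-\varepsilon/D)\nu}\mathrm{poly}(|\varphi|)$, where we may assume $\varepsilon\le1$. □

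## 6 Quasi-Polynomial Algorithms

The algorithm expands $\kappa$ in finite differences. Section 6.1 shows that differences of high order vanish, provided that each leaf depends on few of the features involved. Section 6.2 arranges the expansion so that this proviso always holds.

### 6.1 Vanishing Differences

**Definition 2.** *A* cube *of dimension $n$ restricts each of $n$* free *features to two values, and fixes all other features. Its points are identified with $\mathbf z\in\{0,1\}^n$.*

- *A leaf $\ell$* splits *a free feature $i$ if $R_{\ell,i}$ contains exactly one of its two values.*
- *The* depth *of the cube is the largest number of free features split by a leaf that some point of the cube reaches.*
- *The cube is* null *if $\sum_{\mathbf z}(-1)^{|\mathbf z|}[\kappa(\mathbf z)=c]=0$ for every class $c$, where $|\mathbf z|=\sum_iz_i$.*

Equivalently, a cube is null if every class indicator has degree less than $n$ on it.

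Step 1 of the next proof is the eigenvector argument from the proof of the sensitivity conjecture [Huang, 2019]. That argument continues by discarding the signs of the matrix. We keep the signs, and cancel them against a second matrix built from the trees.

**Proposition 9.** *If the vote margin is at least $\gamma$, then every cube of depth at most $d$ and dimension $n>d(d+1)/(2\gamma)$ is null.*

*Proof.* Suppose that some class indicator $f$ has a nonzero alternating sum. Write $\mathbf z^i$ for $\mathbf z$ with bit $i$ flipped, and $\mathbf z^{ij}$ for $\mathbf z$ with bits $i$ and $j$ flipped.

*Step 1: an eigenvector.* Let $s_i(\mathbf z):=(-1)^{z_1+\dots+z_{i-1}}$. Then $s_i(\mathbf z^i)=s_i(\mathbf z)$, and

$$s_i(\mathbf z)s_j(\mathbf z^i)=-s_j(\mathbf z)s_i(\mathbf z^j)\qquad(i\ne j).\tag{2}$$

Define the symmetric matrix $A$ by $A(\mathbf z,\mathbf z^i):=s_i(\mathbf z)$, with all other entries 0. By (2), $A^2=nI$. Since $A$ has trace 0, the eigenvalue $\sqrt n$ has multiplicity $2^{n-1}$.

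The set $\{\mathbf z:f(\mathbf z)\equiv|\mathbf z|\pmod2\}$ has $2^{n-1}-\sum_{\mathbf z}(-1)^{|\mathbf z|}f(\mathbf z)$ elements. So either it or its complement has more than $2^{n-1}$ elements. Call that set $V$. Adjacent points of $V$ have different values of $f$. By counting dimensions, there is a unit vector $\xi$ supported on $V$ with $A\xi=\sqrt n\,\xi$.

*Step 2: weights from the trees.* Let $S_t(\mathbf z)$ be the set of free features split by the leaf of $\mathcal T_t$ that $\mathbf z$ reaches. Because leaves are boxes, $i\in S_t(\mathbf z)$ iff $\mathbf z$ and $\mathbf z^i$ reach different leaves of $\mathcal T_t$. Put

$$q_i(\mathbf z):=\frac{\sum_t\omega_t\,[i\in S_t(\mathbf z)]}{\sum_t\omega_t},\qquad u_i(\mathbf z):=\min\{1,\;q_i(\mathbf z)/\gamma\}.$$

Then $u_i(\mathbf z)=u_i(\mathbf z^i)$. Suppose that $c=\kappa(\mathbf z)$ and $c'=\kappa(\mathbf z^i)$ differ. In that case

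$$\big(W(c,\mathbf z)-W(c',\mathbf z)\big)+\big(W(c',\mathbf z^i)-W(c,\mathbf z^i)\big)\ge2\Lambda.$$

Tree $t$ contributes 0 to the left side if $i\notin S_t(\mathbf z)$, and at most $2\omega_t$ otherwise. Hence $q_i(\mathbf z)\ge\gamma$, and $u_i(\mathbf z)=1$.

Define the symmetric matrix $B$ by $B(\mathbf z,\mathbf z^i):=s_i(\mathbf z)u_i(\mathbf z)$, with all other entries 0. It agrees with $A$ on $V\times V$. Therefore $C:=AB+BA$ satisfies

$$\xi^{\mathsf T}C\xi=2\sqrt n\;\xi^{\mathsf T}B\xi=2\sqrt n\;\xi^{\mathsf T}A\xi=2n.\tag{3}$$

*Step 3: cancellation.* The only entries of row $\mathbf z$ of $C$ that can be nonzero are $C(\mathbf z,\mathbf z)=2\sum_iu_i(\mathbf z)$ and the entries $C(\mathbf z,\mathbf z^{ij})$ with $i\ne j$. By (2),

$$|C(\mathbf z,\mathbf z^{ij})|=\big|\big(u_j(\mathbf z^i)-u_j(\mathbf z)\big)-\big(u_i(\mathbf z^j)-u_i(\mathbf z)\big)\big|.$$

The map $q\mapsto\min\{1,q/\gamma\}$ is $(1/\gamma)$-Lipschitz. So the absolute values in the row sum to at most

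$$\frac1\gamma\Big(2\sum_iq_i(\mathbf z)+\sum_{i,j}|q_j(\mathbf z^i)-q_j(\mathbf z)|\Big)\le\frac1\gamma\max_t\Big(2|S_t(\mathbf z)|+\sum_i|S_t(\mathbf z^i)\,\triangle\,S_t(\mathbf z)|\Big).$$

Fix $t$. If $i\notin S_t(\mathbf z)$, then $S_t(\mathbf z^i)=S_t(\mathbf z)$. Order the elements of $S_t(\mathbf z)$ by the node at which the path of $\mathbf z$ first separates their two values. If $i$ is the $r$-th element, then the paths of $\mathbf z$ and $\mathbf z^i$ coincide down to that node. The two sets thus share their first $r$ elements, and their symmetric difference has size at most $2(d-r)$.

Every absolute row sum is therefore at most $(2d+d(d-1))/\gamma$. This bounds the spectral norm of the symmetric matrix $C$. By (3), $2n\le d(d+1)/\gamma$, a contradiction. □

To obtain the statement on randomized decision trees in Section 1, weight each deterministic tree by its probability, and restrict the function to the variables of a monomial of largest degree.

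**Example 2.** *Take the majority vote of the $k$ single-test trees $x_1,\dots,x_k$, with $k$ odd. Feature space is a cube of depth 1 that is not null, and the vote margin is $1/k$. So the constant in Proposition 9 cannot be improved for $d=1$.*

For the score margin we use the following theorem [Aaronson *et al.*, 2021, Theorem 4]: if a polynomial of degree $D$ is within $1/3$ of a boolean function at every point of $\{0,1\}^n$, then the function has degree $O(D^2)$.

**Proposition 10.** *For each $K$ there is a constant $C_K\ge1$ such that, if the score margin is at least $\sigma$, then every cube of depth at most $d$ and dimension $n>C_Kd^2/\sigma^2$ is null.*

*Proof.* On the cube, the indicator of a leaf is either 0 or a product of at most $d$ literals. So each $W(c,\cdot)$ has degree at most $d$.

By Jackson's theorem, a function on $[-1,1]$ with Lipschitz constant $L$ is within $O(L/D)$ of a polynomial of degree $D$. Apply it, with error $\epsilon=1/(6K)$, to the function that equals $\epsilon$ on $[-1,-\sigma]$, equals $1-\epsilon$ on $[\sigma,1]$, and is linear in between. This gives a polynomial $H:[-1,1]\to[0,1]$ of degree $O(K/\sigma)$. The product

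$$\prod_{c'\ne c}H\Big(\frac{W(c,\mathbf z)-W(c',\mathbf z)}{M}\Big)$$

is at least $2/3$ if $\kappa(\mathbf z)=c$. Otherwise it is at most $1/3$, because of the factor $c'=\kappa(\mathbf z)$. Its degree is $O(K^2d/\sigma)$, and the cited theorem completes the proof. □

### 6.2 From Voting to Additive Ensembles

Let $\lambda:=\lceil\log N\rceil$.

**Proposition 11.** *Suppose we are given a TE and an integer $n\ge\lambda$ such that every cube of dimension $n$ and depth at most $2\lambda$ is null. Then $\kappa$ can be written as a linear combination of boxes in deterministic time $N^{O(n)}$.*

*Proof.* A *pattern* of length $i$ is a sequence $P=(P_1,\dots,P_i)$. Each $P_j$ is either one value in $\mathbb D_j$ or an ordered pair $(a^*,a)$ of distinct values. The function $\kappa_P(x_{i+1},\dots,x_m)$ is obtained from $\kappa$ by substituting the single values and, for each pair, taking the value at $a$ minus the value at $a^*$.

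*A potential.* A leaf $\ell$ is *live* if $R_{\ell,j}$ contains a value of $P_j$ for every $j\le i$. Let $e(\ell)$ be the number of pairs $P_j$ that have exactly one value in $R_{\ell,j}$. Define

$$\Psi(P):=\sum_{\ell\text{ live}}2^{e(\ell)},$$

where the sum ranges over all trees. The empty pattern has $\Psi\le2^\lambda$. Every pattern has $\Psi\ge1$, since a point consistent with it reaches a live leaf.

For $a\in\mathbb D_{i+1}$, let $\Psi_a(P)$ be the part of the sum contributed by the leaves with $a\notin R_{\ell,i+1}$. Put $\eta:=\lambda/(3n)$. Call $a$ *heavy* if $\Psi_a(P)>\eta\Psi(P)$. Let $U$ be the set of the other values. If $U\ne\emptyset$, let $a^*$ be its first element.

*The expansion.* Every function $g$ on $\mathbb D_{i+1}$ satisfies

$$g(x)=\sum_{a\notin U}[x=a]\,g(a)+[x\in U]\,g(a^*)+\sum_{a\in U\setminus\{a^*\}}[x=a]\,\big(g(a)-g(a^*)\big),\tag{4}$$

where the last two terms are absent if $U=\emptyset$. Accordingly, $P$ has the following children.

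| Step | $P_{i+1}$ | Side $B_{i+1}$ of the box | Potential of the child |
|---|---|---|---|
| heavy, for $a\notin U$ | $a$ | $\{a\}$ | at most $(1-\eta)\Psi(P)$ |
| default | $a^*$ | $U$ | at most $\Psi(P)$ |
| pair, for $a\in U\setminus\{a^*\}$ | $(a^*,a)$ | $\{a\}$ | at most $(1+2\eta)\Psi(P)$ |

The first two bounds hold because fixing a value only removes the leaves that exclude it. For the third, the term of a leaf grows only if the leaf excludes exactly one of $a$ and $a^*$, and then it doubles. The increase is thus at most $\Psi_a(P)+\Psi_{a^*}(P)\le2\eta\Psi(P)$.

The algorithm is as follows.

1. Start with the empty pattern.
2. For each feature in turn, replace every pattern by its children. Discard each child that contains $n$ pairs.
3. For each remaining pattern $P$ of length $m$, output its box $B_1\times\dots\times B_m$ with coefficient $\kappa_P$.

*Correctness.* A pattern with at most $n$ pair steps and with $h$ heavy steps satisfies

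$$1\le\Psi(P)\le2^\lambda(1+2\eta)^n(1-\eta)^h\le2^{2\lambda}\exp(-\eta h),\tag{5}$$

since $(1+2\eta)^n\le\exp(2\lambda/3)\le2^\lambda$. In particular, $e(\ell)\le2\lambda$ for every live leaf.

A discarded pattern, together with any values of the later features, therefore defines a cube of dimension $n$ and depth at most $2\lambda$. This cube is null. Since $\kappa=\sum_cc\,[\kappa=c]$, the function $\kappa_P$ of a discarded pattern is identically 0. By (4) and induction on $i$, the patterns retained after $i$ features satisfy

$$\kappa(\mathbf x)=\sum_P\Big(\prod_{j\le i}[x_j\in B_j]\Big)\,\kappa_P(x_{i+1},\dots,x_m).$$

For $i=m$, this is the required representation.

*Running time.* By (5), $h\le(2\lambda\ln2)/\eta<5n$. So a retained pattern has fewer than $6n$ steps that are not default steps. Among the patterns of a given length, it is determined by the features and the values $a$ at which those steps occur. There are at most $N$ feature-value combinations, and hence at most $(N+1)^{6n}$ retained patterns of each length. The children of a pattern are computed in polynomial time. Each final coefficient requires fewer than $2^n$ evaluations of $\kappa$. □

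*Proof of Theorem 1, parts 1 and 2.* For part 1, Proposition 9 shows that Proposition 11 applies with $n=\lfloor\lambda(2\lambda+1)/\gamma\rfloor+1$. For part 2, Proposition 10 allows $n=\lfloor4C_K\lambda^2/\sigma^2\rfloor+1$. In both cases, Proposition 1 then gives the SHAP scores. □

The boxes depend neither on $\mathbf v$ nor on the distribution, and so the rewriting is done once per classifier. With different coefficients, the same boxes represent each class indicator. They therefore also give the exact probability of each class within any given box.

Finally, the two margins lead to different complexities. The next proof uses a recent theorem [Kothari, 2026, Theorem 3]: a boolean function of $n$ variables with deterministic query complexity $n$ has bounded-error randomized query complexity $\Omega(n^{0.5148})$.

**Proposition 12.** *For fixed $K$ and a fixed positive vote margin, SHAP_Scores can be solved in time $N^{O(\log^{1.95}N)}$.*

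*Proof.* On a cube of depth at most $d$, each tree can be evaluated with $d$ queries. Sample a constant number of trees with probabilities proportional to their spreads, and divide the weights of each sampled tree by its spread. By Hoeffding's inequality, the sample selects the class $\kappa(\mathbf z)$ with probability at least $2/3$.

If a cube of dimension $n$ is not null, then some class indicator has degree $n$, and hence deterministic query complexity $n$. So $n=O(d^{1/0.5148})=O(d^{1.95})$. Now apply Propositions 11 and 1. □

By Proposition 4, and under ETH, RFs with a fixed vote margin are thus strictly easier to explain than BTs with score margin $1/6$.

## 7 Conclusions

This paper shows that linearity of expectation can be applied to voting classifiers after an exact rewriting, whose cost is governed by the margin. Under ETH, the exponent of that cost is linear in the inverse of the vote margin, up to polylogarithmic factors. For BTs with a fixed score margin of at most $1/6$, the complexity of SHAP scores is $N^{(\log N)^{2+o(1)}}$.

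The margin is a promise about all of feature space, and the algorithm does not verify it. A trained ensemble can have near ties far from its data, in which case the bounds offer no gain. Two quantitative questions remain open. One is whether $1/\sigma^2$ can be replaced by $1/\sigma$ in part 2 of Theorem 1. The other is the correct power of $\log N$ in the exponent for vote margin $1/2$, which the results above place between $0.1$ and $1.95$.
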